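\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\allowdisplaybreaks

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TOP}{\mathrm{TOP}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}

\title{Online PCA in Polylogarithmic Dimension\\ via Regret with Switching Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online principal component analysis (PCA), each row of a matrix $A$ must be embedded in a low-dimensional space when it arrives, and the total squared error is compared with the best rank-$k$ error $\OPT_k$. Since Boutsidis, Garber, Karnin and Liberty introduced the problem, the known methods have needed $k\cdot\mathrm{poly}(1/\eps)$ dimensions for accuracy $\eps$. We show that the true dependence on $\eps$ is polylogarithmic. A randomized method reaches error $\OPT_k+\eps\|A\|_F^2$ in $O(k\log^3(1/\eps))$ dimensions. More generally, it reaches $(1+\eps)\OPT_k+\xi$ in $O(k\log^2(1/\eps)\log(2+\|A\|_F^2/\xi))$ dimensions. For methods that fix each reconstruction on arrival, we prove a matching lower bound whenever $\xi\le\eps\|A\|_F^2$, so all three logarithms are necessary. If an isometric decoder may be chosen at the end, $\Omega(k\log(1/\eps))$ dimensions are still necessary. The analysis treats the dimension as a squared switching cost in a game with one round of lookahead, and shows that this cost can be made to pay for itself.
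\end{abstract}

\noindent\textbf{Keywords:} Online PCA, low-rank approximation, switching cost, online algorithms, lower bounds.

\section{Introduction}

Online PCA \cite{BGKL,KL,BLVZ,BDM} reduces the dimension of a stream whose items cannot wait. Vectors $a_1,\dots,a_n\in\RR^d$ arrive one at a time, and each must receive an irrevocable representation with $\ell$ coordinates before the next is shown. There are two natural settings, which differ in when the coordinates get their meaning.
\begin{itemize}
\item With a Deferred Decoder (DD), the isometry that maps coordinates back to $\RR^d$ is chosen after the stream ends. This is the definition of \cite{BGKL}.
\item With a Committed Decoder (CD), the reconstruction of $a_t$ is fixed in round $t$. This is the stricter setting. It contains the usual methods, which project onto a growing subspace.
\end{itemize}
The aim is to match offline PCA with $k$ components while keeping $\ell$ small. Boutsidis et al.\ \cite{BGKL} reach error $\OPT_k+\eps\|A\|_F^2$ with $\ell=O(k/\eps^2)$ when $\|A\|_F$ is given. Bhaskara et al.\ \cite{BLVZ} reach $(1+\eps)\OPT_k$ with the same dependence on $\eps$ and further logarithmic factors. These results leave two questions open.
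\begin{itemize}
\item \textit{Must the dimension grow polynomially in $1/\eps$?}
\item \textit{If not, what is the right rate?}
\end{itemize}

We cast them in the setting of Zhao et al.\ \cite{Zhao}, who study regret with switching cost $\|x_t-x_{t-1}\|^\sigma$, $1\le\sigma\le2$. In their analysis, a learner who sees each loss before moving has regret $O((1+D)/\gamma)$ in operating cost, where $\gamma$ is the learning rate and $D$ is the path length of the comparator. No term grows with the horizon, so only the switching cost limits $\gamma$. Online PCA has the same shape: the learner sees $a_t$ first, and the dimension equals a switching cost with $\sigma=2$. We prove a regret bound of the same form for PCA. We then add a randomized construction in which \textit{the switching cost is refunded through a lower operating cost.} Our results are the following.
\begin{itemize}
\item We reach error $(1+\eps)\OPT_k+\xi$ with $\ell=O(k\log^2(1/\eps)\log(2+\|A\|_F^2/\xi))$ in both settings. For the problem of \cite{BGKL}, this replaces $k/\eps^2$ by $k\log^3(1/\eps)$.
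\item For integer data, $k$ times a polylogarithmic number of dimensions suffices for expected error at most $\OPT_k$, with no excess at all.
\item We prove a matching lower bound for CD, and the lower bound $\Omega(k\log(1/\eps))$ for DD.
\end{itemize}

Section \ref{s:related} discusses earlier work and Section \ref{s:prelim} fixes the two settings. Section \ref{s:form} recasts the problem and gives the method. Section \ref{s:theory} states the bounds, and Section \ref{s:conclusion} lists what remains open. All proofs are in the appendix.

\section{Related work}
\label{s:related}

\subsection{Online PCA and low-rank approximation}
The closest work is \cite{BGKL}. Its method adds a direction whenever the residual covariance has a large eigenvalue, and each level of our construction runs this rule. Karnin and Liberty \cite{KL} use a related rule for error in the spectral norm, which we do not consider. The bound of \cite{BLVZ} for relative error is $O(k\eps^{-2}(\log n+\log\kappa)^4)$, where $\kappa$ is a condition number of the stream. Braverman et al.\ \cite{BDM} obtain the same dimension with an additional structural guarantee. If the decoder may be an arbitrary linear map chosen at the end, a random sketch with $O(k/\eps)$ coordinates suffices \cite{Sarlos,CW}. Our upper bounds apply to that weaker requirement too.

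Two other problems have similar names. In \cite{WK,NKW} the learner chooses a rank-$k$ subspace before seeing $a_t$ and changes it for free. In consistent low-rank approximation \cite{WZ} the learner pays a squared switching cost, but the whole prefix is projected again in each round.

\subsection{Switching cost and online commitment}
Dynamic regret with lookahead and switching cost is analyzed in \cite{CGW} for $\sigma=1$ and in \cite{Zhao} for $1\le\sigma\le2$. Neither paper considers PCA. Our regret bound resembles one in \cite{Zhao}, but we cannot use its theorems because our decisions form a nonconvex set.

Several other ingredients have precedents. Committing with geometrically increasing probabilities is familiar from randomized ski rental \cite{KMMO} and from the winner-picking problem of Awerbuch et al.\ \cite{AAFL}. The latter resembles online PCA restricted to coordinate vectors. Telescoping log-determinants is standard in online learning \cite{HAK} and online linear algebra \cite{CMP,BDM}. Our CD lower bound uses Hilbert's inequality \cite{HLP}, much as in the classical lower bound for triangular truncation \cite{KP}.

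\section{Preliminaries}
\label{s:prelim}

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c|c}
\hline
Setting & Decoder fixed & Upper bound of \cite{BGKL} & New upper bound & New lower bound\\
\hline\hline
CD & on arrival & $O(k/\eps^2)$ & $O(k\log^3(1/\eps))$ & $\Omega(k\log^3(1/\eps))$\\
\hline
DD & at the end & $O(k/\eps^2)$ & $O(k\log^3(1/\eps))$ & $\Omega(k\log(1/\eps))$\\
\hline
\end{tabular}
\caption{Dimension for expected error $\OPT_k+\eps\|A\|_F^2$, with $\|A\|_F$ given.}
\label{t:summary}
\end{table}

\subsection{Committed and deferred decoders}
After seeing $a_t$, a DD method outputs $y_t\in\RR^\ell$. Its error is
\[
\err=\min_{\Phi\in\RR^{d\times\ell},\ \Phi^\top\Phi=I}\ \sum_{t=1}^n\|a_t-\Phi y_t\|^2 .
\]
After seeing $a_t$, a CD method outputs a reconstruction in $\RR^d$. Its dimension is that of the span of all its outputs. The best point in the span of the first $t$ outputs is the projection of $a_t$ onto it. So we may assume that the method plays orthogonal projections $0=P_0\preceq P_1\preceq\dots\preceq P_n$, with
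\[
\err=\sum_{t=1}^n\|a_t-P_ta_t\|^2,\qquad \ell=\operatorname{rank}P_n .
\]
A CD method gives a DD method with no larger error: extend an orthonormal basis as the subspace grows, and let $y_t$ be the coordinates of $P_ta_t$, padded with zeros. Table \ref{t:summary} compares the settings.

\subsection{Notations and assumptions}
\begin{itemize}
\item $A$ is the matrix with rows $a_t^\top$, and $1\le k\le d$.
\item $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$ are the eigenvalues of a symmetric matrix $M$.
\item $\TOP_k=\sum_{i\le k}\lambda_i(A^\top A)$ and $\OPT_k=\|A\|_F^2-\TOP_k$.
\item $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the semidefinite order, and $\log$ is natural.
\end{itemize}

\begin{Assumption}
The input is arbitrary, but does not depend on the random choices of the method.
\end{Assumption}

\section{Online PCA as regret with switching cost}
\label{s:form}

\subsection{Formulation}
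The \textit{operating cost} of a CD method in round $t$ is the affine function $P\mapsto a_t^\top(I-P)a_t$, which is known before $P_t$ is played. Since $P_t-P_{t-1}$ is a projection, the dimension is the total \textit{switching cost}
\[
\ell=\sum_{t=1}^n\|P_t-P_{t-1}\|_F^2 .
\]

\begin{Definition}
A method is $(\eps,\xi)$-accurate in expectation if $\EE\,\err\le(1+\eps)\OPT_k+\xi$. It is $(\eps,\xi)$-accurate with probability $p$ if $\Pr[\err\le(1+\eps)\OPT_k+\xi]\ge p$.
\end{Definition}

Our basic move is a proximal step with learning rate $1/\tau$. Given a projection $\Pi$ and a residual covariance $B$ that commutes with it, we move to
\begin{equation}
\label{e:prox}
\operatorname*{argmin}_{\text{projections }P\succeq\Pi}\ \tr\big(B(I-P)\big)+\tau\|P-\Pi\|_F^2 .
\end{equation}
Up to a constant, the objective is $\tr((\tau I-B)(P-\Pi))$. It is therefore minimized by adding the eigenvectors of $B$ in the kernel of $\Pi$ whose eigenvalues are at least $\tau$. This is the threshold rule of \cite{BGKL}.

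\subsection{Novelty of the construction}
With one copy of \eqref{e:prox}, a small regret needs a small $\tau$, and the switching cost can then be of order $\|A\|_F^2/\tau$. Two changes remove this trade-off.
\begin{itemize}
\item \textbf{A cascade with sampling.} We run $L\approx\log_2(1/\eps)$ copies in series, with subspaces $U_1\supseteq\dots\supseteq U_L$. Each level receives only what the previous level captures. We keep all of the last subspace, called the \textit{core}, and a random fraction $2^{i-L}$ of the directions at level $i$.
\item \textbf{A learning rate that moves both ways.} We double $\tau$ when a fixed switching budget has been spent. We halve it when the top $k$ eigenvalues of the captured data have travelled far on a logarithmic scale. This travel plays the role of the path length in \cite{Zhao}.
\end{itemize}

\subsection{Algorithm}
In Algorithm \ref{a:main}, $\Pi_i$ is the projection onto the current $U_i$, with $U_0=\RR^d$ and $\Pi_0=I$. Having seen $a_t$, the method cuts it into small parallel \textit{pieces} and takes one \textit{step} per piece. Steps are grouped into \textit{phases}, which are controlled by
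\[
W=\sum_{i=1}^Lp_i\tr B_i,\qquad
D=\sum_{i=1}^k\log\frac{16\theta+\lambda_i(H)}{16\theta+\lambda_i(H^\circ)} .
\]

\textbf{Selection rule.} Within a phase, the vectors appended at level $i$ are divided, in order of arrival, into groups of $1/p_i$. When a group opens, we draw one of its $1/p_i$ positions uniformly and independently. The vector that arrives in this position, if any, is \textit{selected}. Since $p_L=1$, the output subspace $\mathcal U$ always contains the core. The draws affect only $\mathcal U$ and the outputs. Every other variable is a deterministic function of the input.

\begin{algorithm}[t]
\caption{Cascade-PCA.}
\label{a:main}
\begin{algorithmic}[1]
\Require The rank $k$, the accuracy $\eps\in(0,1/2]$, and the slack $\xi>0$.
\State $L\gets\lceil\log_2(1/\eps)\rceil$, and $p_i\gets2^{i-L}$ for $1\le i\le L$.
\State $\theta\gets\xi/(44k)$, $H\gets0$, $U_L\gets\{0\}$, $\mathcal U\gets\{0\}$. Call \textsc{NewPhase}.
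\For{$t=1,2,\dots$}
  \State Observe $a_t$ and set $\omega\gets1$.
  \While{$\omega>0$ and $a_t\ne0$}
    \State $\omega'\gets\min\{\omega,\tau/\|a_t\|^2\}$, \ $\omega\gets\omega-\omega'$, \ $x\gets\sqrt{\omega'}\,a_t$.
    \State $h\gets\Pi_Lx$, and $r_i\gets(\Pi_{i-1}-\Pi_i)x$ for $1\le i\le L$.
    \State $H\gets H+hh^\top$, and $B_i\gets B_i+r_ir_i^\top$ for $1\le i\le L$.
    \For{$i=1,\dots,L$}
      \While{$B_i$ has a unit eigenvector $u\perp U_i$ with eigenvalue at least $\tau$}
        \State Append $u$ to $U_i$. If $u$ is selected, $\mathcal U\gets\mathcal U+\operatorname{span}(u)$.
      \EndWhile
    \EndFor
    \If{$W\ge2112\,k\theta$} $\theta\gets2\theta$ and call \textsc{NewPhase}. \Comment{\textit{An up-phase ends.}}
    \ElsIf{$D\ge k$} $\theta\gets\theta/2$ and call \textsc{NewPhase}. \Comment{\textit{A down-phase ends.}}
    \EndIf
  \EndWhile
  \State Play the projection $P_t$ onto $\mathcal U$.
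\EndFor
\Statex \textsc{NewPhase}: $\tau\gets\theta/(2L^2)$, \ $H^\circ\gets H$, and $U_i\gets U_L$, $B_i\gets0$ for $1\le i\le L$.
\end{algorithmic}
\end{algorithm}

A step costs $O(L)$ eigendecompositions of $d\times d$ matrices. The number of steps is at most $n$ plus a polynomial in $k$, $L$ and $\|A\|_F^2/\xi$ (Lemma \ref{l:phases}). We have not optimized the constants.

\section{Theoretical analysis}
\label{s:theory}

\subsection{New bounds for the dimension}

\begin{Theorem}
\label{t:upper}
On every input, Algorithm \ref{a:main} is $(\eps,\xi)$-accurate both in expectation and with probability $1/2$. For every outcome of its random choices, its dimension is
\[
O\left(k\log^2\frac1\eps\cdot\log\Big(2+\frac{\|A\|_F^2}{\xi}\Big)\right).
\]
\end{Theorem}

\begin{Remark}
The method uses neither $n$ nor $\|A\|_F$, so the theorem applies to each prefix of the stream. To get probability $1-\delta$, run $\lceil\log_2(1/\delta)\rceil$ independent copies and project onto the sum of their subspaces. The error is then at most that of the best copy.
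\end{Remark}

\begin{Corollary}
\label{c:cases}
Let $\eps\in(0,1/2]$. CD methods, and hence DD methods, achieve the following. The error bounds in (a) and (b) hold both in expectation and with probability $1/2$.
\begin{enumerate}
\item[(a)] Given $\|A\|_F$: error $\OPT_k+\eps\|A\|_F^2$ in dimension $O(k\log^3(1/\eps))$.
\item[(b)] Given $n$ and $M\ge1$, for integer entries in $[-M,M]$: error $(1+\eps)\OPT_k$ in dimension $O(k\log^2(1/\eps)\log(ndM/\eps))$.
\item[(c)] Under the conditions of (b): $\EE\,\err\le\OPT_k$ in dimension $O(k\log^2(2d/k)\log(2ndM))$.
\end{enumerate}
\end{Corollary}

The next result shows that Theorem \ref{t:upper} and Corollary \ref{c:cases}(a) are optimal for CD.

\begin{Theorem}
\label{t:lowerCD}
Let $k\ge1$, $0<\eps\le10^{-5}$ and $0<\xi\le\eps F$, and let $d$ be large enough. Suppose that, on every input with $\|A\|_F^2\le F$, a randomized CD method has dimension at most $\ell$ and is $(\eps,\xi)$-accurate in expectation or with probability $1/2$. Then
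\[
\ell=\Omega\left(k\log^2\frac1\eps\cdot\log\frac F\xi\right).
\]
When $\xi=\eps F$, it is enough to assume the guarantee for inputs with $\|A\|_F^2=F$.
\end{Theorem}

Deferring the decoder cannot remove the dependence on $\eps$.

\begin{Theorem}
\label{t:lowerDD}
Let $k\ge1$ and $0<\eps\le1/8$, and let $d$ be large enough. A randomized DD method with $\EE\,\err\le\OPT_k+\eps\|A\|_F^2$ on every input has
$\ell\ge\frac{k}{12}\lfloor\log_2\frac1{4\eps}\rfloor$, even if it is given $n$ and $\|A\|_F$.
\end{Theorem}

\subsection{Insights}

\textbf{Lookahead removes the horizon from the regret.} A method that plays before seeing $a_t$ has expected error at least $1-\ell/d$ on one random unit vector, although $\OPT_k=0$. With lookahead, the core has regret $O(\theta(k+D))$ per phase, however long the phase is (Lemma \ref{l:regret}). This is the counterpart of the bound $O((1+D)/\gamma)$ in \cite{Zhao}.

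\textbf{The switching cost is refunded.} Level $i$ appends a direction only after missing energy $\tau$ along it. Level $i-1$ captured that energy, so the sample from level $i-1$ recovers a share of order $p_i$ of it. The new direction is selected with probability $p_i$. Thus each selected direction is matched by an expected saving of order $\tau$ (Lemma \ref{l:refund}). Only level $1$ has no predecessor, and this costs a factor $1+O(p_1)$.

\textbf{Where the three logarithms come from.} The residuals of the $L$ levels can add in amplitude, so $\theta$ is of order $L^2\tau$. Paying for a regret of $k\theta$ then takes about $kL^2$ directions. The stream may stop at any scale, so this must be repeated about $\log(\|A\|_F^2/\xi)$ times. Theorem \ref{t:lowerCD} shows that no CD method avoids either effect.

\section{Conclusion and future work}
\label{s:conclusion}
For randomized methods, the dimension needed for additive error $\eps\|A\|_F^2$ in online PCA is $k$ times a polylogarithm of $1/\eps$. With a committed decoder it is $\Theta(k\log^3(1/\eps))$. With a deferred decoder we have placed it between $k\log(1/\eps)$ and $k\log^3(1/\eps)$, and we do not know the exact power.

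Our study is theoretical, and the method stores $O(L)$ matrices of size $d\times d$. A version with small constants and memory near $d\ell$ would be the natural basis for experiments.

\begin{thebibliography}{99}
\bibitem{AAFL} B. Awerbuch, Y. Azar, A. Fiat, and T. Leighton. Making commitments in the face of uncertainty: how to pick a winner almost every time. In \emph{STOC}, 1996.
\bibitem{BLVZ} A. Bhaskara, S. Lattanzi, S. Vassilvitskii, and M. Zadimoghaddam. Residual based sampling for online low rank approximation. In \emph{FOCS}, 2019.
\bibitem{BGKL} C. Boutsidis, D. Garber, Z. Karnin, and E. Liberty. Online principal components analysis. In \emph{SODA}, 2015.
\bibitem{BDM} V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. P. Woodruff, and S. Zhou. Near optimal linear algebra in the online and sliding window models. In \emph{FOCS}, 2020. arXiv:1805.03765.
\bibitem{CGW} N. Chen, G. Goel, and A. Wierman. Smoothed online convex optimization in high dimensions via online balanced descent. In \emph{COLT}, 2018.
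\bibitem{CW} K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. In \emph{STOC}, 2009.
\bibitem{CMP} M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. \emph{Theory of Computing} 16(15), 2020.
\bibitem{HLP} G. H. Hardy, J. E. Littlewood, and G. P\'olya. \emph{Inequalities}, Chapter IX. Cambridge University Press, 2nd edition, 1952.
\bibitem{HAK} E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning} 69, 2007.
\bibitem{KMMO} A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki. Competitive randomized algorithms for nonuniform problems. \emph{Algorithmica} 11, 1994.
\bibitem{KL} Z. Karnin and E. Liberty. Online PCA with spectral bounds. In \emph{COLT}, 2015.
\bibitem{KP} S. Kwapie\'n and A. Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Mathematica} 34, 1970.
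\bibitem{NKW} J. Nie, W. Kot{\l}owski, and M. K. Warmuth. Online PCA with optimal regret. \emph{JMLR} 17, 2016.
\bibitem{Sarlos} T. Sarl\'os. Improved approximation algorithms for large matrices via random projections. In \emph{FOCS}, 2006.
\bibitem{WK} M. K. Warmuth and D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. \emph{JMLR} 9, 2008.
\bibitem{WZ} D. P. Woodruff and S. Zhou. Consistent low-rank approximation. arXiv:2603.02148, 2026.
\bibitem{Zhao} Y. Zhao, Q. Zhao, X. Zhang, E. Zhu, X. Liu, and J. Yin. Understand dynamic regret with switching cost for online decision making. arXiv:1911.12595, 2019.
\end{thebibliography}

\appendix
\section*{Proofs}

We index the steps of Algorithm \ref{a:main} by $s$, and write $x_s$, $h_s$, $r_{s,i}$ for the vectors computed in step $s$. Let $Q_s=I-\Pi_L$, taken before the updates of that step, and let
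\[
r_s=Q_sx_s=x_s-h_s=\sum_{i=1}^Lr_{s,i},\qquad \rho=\sum_s\|r_s\|^2 .
\]
The core never shrinks, so $Q_1\succeq Q_2\succeq\cdots$. Every piece has $\|x_s\|^2\le\tau$. The weights $\omega'$ of a nonzero row sum to one, so $\sum_sx_sx_s^\top=A^\top A$.

Phases are indexed by $j=1,\dots,J$. The last is unfinished and may be empty. We write $\theta_j$ for the parameter of phase $j$, and $W_j$, $D_j$ for the final values of $W$, $D$ in that phase, computed with $\theta_j$. Put $\Sigma=\sum_j\theta_j$.

\begin{Lemma}
\label{l:cascade}
Consider a phase with parameters $\theta$ and $\tau$. Between steps, $U_L\subseteq\dots\subseteq U_1$. Moreover:
\begin{enumerate}
\item[(i)] $\sum_sr_sr_s^\top\preceq\theta I$, where the sum is over the phase;
\item[(ii)] at most $4226\,kL^2$ vectors are selected in the phase;
\item[(iii)] $0\le D\le k+1/32$ throughout the phase.
\end{enumerate}
\end{Lemma}

\begin{proof}
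Let $U^\circ$ be the core at the start of the phase. We claim that the following hold between steps, for each $i\ge1$.
\begin{itemize}
\item $U^\circ\subseteq U_i\subseteq U_{i-1}$. The matrix $B_i$ vanishes on $U^\circ$ and has range in $U_{i-1}$.
\item The vectors appended to $U_i$ in this phase are orthonormal eigenvectors of $B_i$ with eigenvalues in $[\tau,2\tau]$.
\item On the invariant subspace $U_i^\perp$, all eigenvalues of $B_i$ are below $\tau$.
\end{itemize}
They hold at the start. In a step, $r_{s,i}\in U_{i-1}\cap U_i^\perp$ and $\|r_{s,i}\|^2\le\tau$. Adding $r_{s,i}r_{s,i}^\top$ therefore leaves $B_i$ unchanged on $U_i$, keeps its range in $U_{i-1}$, and keeps its eigenvalues on $U_i^\perp$ below $2\tau$. The vectors appended next lie in the range of $B_i$, hence in $U_{i-1}$. Appending them restores the third property. This proves the claim.

(i) The claim gives $B_i\preceq2\tau I$. For a unit vector $v$, the triangle inequality yields
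\[
\Big(\sum_s\langle v,r_s\rangle^2\Big)^{1/2}\le\sum_{i=1}^L(v^\top B_iv)^{1/2}\le L\sqrt{2\tau}=\sqrt\theta .
\]

(ii) Level $i$ appends at most $\tr B_i/\tau$ vectors, so it selects at most $p_i\tr B_i/\tau+1$. The vectors $r_{s,1},\dots,r_{s,L}$ are orthogonal, so a step raises $W$ by at most $\|x_s\|^2\le\tau$. Hence $W\le2112k\theta+\tau$, and the number of selected vectors is at most $W/\tau+L\le4224kL^2+1+L$.

(iii) The eigenvalues of $H$ never decrease. A step raises their sum by $\|h_s\|^2\le\tau$, so it raises $D$ by at most $\tau/(16\theta)\le1/32$. Before each step, $D<k$.
\end{proof}

\begin{Lemma}
\label{l:phases}
Let $F=\|A\|_F^2$ and $\Lambda=\log(1+3F/\xi)$. Then $J\le16\Lambda+1$, and the number of steps is at most $n+88kL^2\,2^{7\Lambda}F/\xi$. Also,
\[
22k\Sigma\le\xi+\frac1{32}\sum_jW_j .
\]
\end{Lemma}

\begin{proof}
Fix any moment between steps. Let $n_+$ and $n_-$ count the completed up-phases and down-phases, so that the current parameter is $\theta=2^{n_+-n_-}\theta_1$. The pieces processed so far have total squared norm at most $F$.

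An up-phase $j$ has $2112k\theta_j\le W_j\le F$. Hence $\theta\le\max\{\theta_1,F/(1056k)\}\le(1+3F/\xi)\theta_1$, and
\begin{equation}
\label{e:updown}
n_+\log2\le n_-\log2+\Lambda .
\end{equation}
Consider the potential $\Psi=\sum_{i\le k}\log(1+\lambda_i(H)/(16\theta))$, which starts at $0$. The steps of phase $j$ raise it by $D_j\ge0$, and $D_j\ge k$ in a down-phase. Halving $\theta$ does not lower $\Psi$, and doubling $\theta$ lowers it by at most $k\log2$. Together with Jensen's inequality and $\tr H\le F$, this gives
\[
n_--n_+\log2\le\frac\Psi k\le\log\Big(1+\frac{F}{16k\theta}\Big)\le\Lambda+\max\{n_--n_+,0\}\log2 .
\]
So $n_-\le\Lambda+\max\{n_-,n_+\}\log2\le2\Lambda+n_-\log2$, by \eqref{e:updown}. It follows that $n_-\le7\Lambda$ and $n_+\le9\Lambda$ at all times. In particular $\tau\ge2^{-7\Lambda}\xi/(88kL^2)$ at all times. Every piece of a row except the last has squared norm $\tau$, which bounds the number of steps.

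Let $\Sigma_+$ and $\Sigma_-$ be the sums of $\theta_j$ over up-phases and down-phases. Then $\theta_J=\theta_1+\Sigma_+-\Sigma_-/2$, so
\[
\Sigma\le\Sigma_++\Sigma_-+2\theta_J=2\theta_1+3\Sigma_+ .
\]
Finally, $44k\theta_1=\xi$ and $66k\Sigma_+=\frac1{32}\cdot2112k\Sigma_+\le\frac1{32}\sum_jW_j$.
\end{proof}

\begin{Lemma}[Regret of the core]
\label{l:regret}
$\displaystyle\rho-\OPT_k\le\sum_j\theta_j(16k+4D_j)\le21k\Sigma$.
\end{Lemma}

\begin{proof}
The second inequality follows from Lemma \ref{l:cascade}(iii). For the first, let the columns of $V\in\RR^{d\times k}$ be orthonormal top eigenvectors of $A^\top A$, and put
\[
g_s=V^\top h_s,\qquad w_s=V^\top r_s,\qquad z_s=h_s-Vg_s .
\]
We have $\|r_s\|^2=\|x_s\|^2-\|g_s\|^2-\|z_s\|^2$ and $\OPT_k=\sum_s(\|x_s\|^2-\|g_s+w_s\|^2)$. Therefore
\begin{equation}
\label{e:identity}
\rho-\OPT_k=\sum_s\big(2\langle g_s,w_s\rangle+\|w_s\|^2-\|z_s\|^2\big).
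\end{equation}
Fix a nonempty phase with steps $s_0,\dots,s_1$, parameter $\theta$ and final value $D$. Until the last paragraph, sums over $s$ run over this phase. Let $\zeta=\sum_s\|z_s\|^2$ and $Q=Q_{s_0}$. Lemma \ref{l:cascade}(i) gives $\sum_s\|w_s\|^2\le k\theta$.

\textit{The cross term.} Define the $k\times k$ matrices
\[
T_s=\frac1\theta\sum_{s'=s}^{s_1}w_{s'}w_{s'}^\top,\qquad T_{s_1+1}=0,\qquad
\Delta=\Big(I+\frac1\theta\sum_sg_sg_s^\top\Big)^{-1}.
\]
For $s'\ge s$ we have $r_{s'}=Q_sr_{s'}$, so Lemma \ref{l:cascade}(i) implies $T_s\preceq V^\top Q_sV$. Since $Q_sh_s=0$, we have $Q_sVg_s=-Q_sz_s$. Hence $g_s^\top T_sg_s\le\|z_s\|^2$. Also $\sum_sg_s^\top\Delta g_s=\theta\tr(I-\Delta)\le k\theta$. By Young's inequality,
\[
2\langle g_s,w_s\rangle\le\tfrac14\,g_s^\top(T_s+\Delta)g_s+4\,w_s^\top(T_s+\Delta)^{-1}w_s .
\]
The matrix determinant lemma and $1-y\le-\log y$ give
\[
\frac1\theta\,w_s^\top(T_s+\Delta)^{-1}w_s=1-\frac{\det(T_{s+1}+\Delta)}{\det(T_s+\Delta)}\le\log\frac{\det(T_s+\Delta)}{\det(T_{s+1}+\Delta)} .
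\]
The right side telescopes. Its sum is at most
\[
\log\frac{\det(V^\top QV+\Delta)}{\det\Delta}=\log\det(I+N),\qquad N:=QV\Delta^{-1}V^\top Q .
\]
We conclude that
\begin{equation}
\label{e:cross}
\sum_s2\langle g_s,w_s\rangle\le\frac\zeta4+\frac{k\theta}4+4\theta\log\det(I+N).
\end{equation}

\textit{Removing the comparator.} Let $G=\sum_sh_sh_s^\top$. From $Vg_s=h_s-z_s$ we get
\[
N\preceq QVV^\top Q+\frac2\theta\,QGQ+\frac2\theta\sum_sQz_sz_s^\top Q .
\]
The matrix $N$ is positive semidefinite with rank at most $k$, so $\log\det(I+N)\le k\log32+\log\det(I+N/32)$. For $X,Y\succeq0$ we have $\log\det(I+X+Y)\le\log\det(I+X)+\tr Y$. With $\nu=16\theta$, these facts yield
\begin{equation}
\label{e:N}
\log\det(I+N)\le k\log32+\frac k{32}+\frac\zeta\nu+\log\det\Big(I+\frac{QGQ}\nu\Big).
\end{equation}

\textit{The path length.} During the phase, $H$ grows from $H^\circ$ to $H^\circ+G$. All vectors $h$ from earlier phases lie in the core at the start of this phase. So $H^\circ Q=0$, and thus $Q/\nu\preceq(\nu I+H^\circ)^{-1}$. Hence
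\begin{align}
\log\det\Big(I+\frac{QGQ}\nu\Big)
&=\log\det\Big(I+\frac{G^{1/2}QG^{1/2}}\nu\Big)\nonumber\\
&\le\log\det\big(I+G^{1/2}(\nu I+H^\circ)^{-1}G^{1/2}\big)\nonumber\\
&=\sum_{i=1}^d\log\frac{\nu+\lambda_i(H^\circ+G)}{\nu+\lambda_i(H^\circ)}\ \le\ D+\frac E\nu,\label{e:path}
\end{align}
where $E=\sum_{i>k}(\lambda_i(H^\circ+G)-\lambda_i(H^\circ))$. By \eqref{e:cross}, \eqref{e:N} and \eqref{e:path}, the phase contributes to \eqref{e:identity} at most
\[
\Big(1+\frac14+\frac18+4\log32\Big)k\theta+4\theta D-\frac\zeta2+\frac E4\ \le\ \theta(16k+4D)-\frac\zeta2+\frac E4 .
\]

Now sum over phases. The terms $E$ telescope to $\sum_{i>k}\lambda_i(H)$ for the final $H$. By Ky Fan's principle this is at most $\tr((I-VV^\top)H)$, which is the sum of the terms $\zeta$. So the terms $-\zeta/2+E/4$ have a nonpositive sum.
\end{proof}

\begin{Lemma}[Refund of the switching cost]
\label{l:refund}
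The bound
\[
\err\le\Big(1+\frac{p_1}{32}\Big)\rho-\frac1{32}\sum_jW_j+\frac\Sigma4
\]
holds in expectation, and also with probability at least $1/2$.
\end{Lemma}

\begin{proof}
Fix a step $s$. Let $\Pi_i$ be the projections before its updates, and let $\Pi^\circ$ be the projection onto the core at the start of its phase. For $1\le i<L$, let $S_{s,i}=\sum uu^\top$, summed over the vectors selected at level $i$ in earlier steps of this phase. Each $S_{s,i}$ is a projection with mean $p_i(\Pi_i-\Pi^\circ)$, and different levels are independent. Put $S_s=\sum_{i<L}S_{s,i}$ and $X_s=\EE S_s$. Since $\sum_{i<L}p_i\le1$, we have $0\preceq X_s\preceq I$, and so
\begin{equation}
\label{e:second}
\EE S_s^2=X_s+X_s^2-\sum_{i<L}(\EE S_{s,i})^2\preceq2X_s .
\end{equation}
Next, $\Pi^\circ r_s=0$, and $\Pi_ir_s=\sum_{i'>i}r_{s,i'}$ is an orthogonal sum. Using $\sum_{1\le i<i'}p_i=p_{i'}-p_1$, we obtain
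\begin{equation}
\label{e:first}
r_s^\top X_sr_s=\sum_{i<L}p_i\sum_{i'>i}\|r_{s,i'}\|^2=\sum_{i=1}^Lp_i\|r_{s,i}\|^2-p_1\|r_s\|^2 .
\end{equation}
Let $\alpha=\sum_sr_s^\top S_sr_s$ and $\beta=\sum_s\|S_sr_s\|^2$, summed over all steps. By \eqref{e:first} and \eqref{e:second},
\[
\mu:=\EE\alpha=\sum_jW_j-p_1\rho\ge0,\qquad \EE\beta\le2\mu .
\]

If $x_s$ is a piece of $a_t$, then $h_s+S_sr_s/16$ lies in the range of $P_t$. Moreover, $\|a_t-P_ta_t\|^2$ is the sum of $\|x_s-P_tx_s\|^2$ over the pieces of $a_t$. Therefore
\begin{equation}
\label{e:err}
\err\le\sum_s\Big\|r_s-\frac{S_sr_s}{16}\Big\|^2=\rho-\frac\alpha8+\frac\beta{256}.
\end{equation}
Thus $\EE\,\err\le\rho-\mu/8+\mu/128\le\rho-\mu/32$, which proves the first claim.

For the second, write $\alpha$ as a sum of independent contributions, one for each group of the selection rule at levels $i<L$. A group contributes $0$ if it selects nothing. If it selects $u$, it contributes the sum of $\langle u,r_s\rangle^2$ over the later steps of its phase. By Lemma \ref{l:cascade}(i), each contribution lies in $[0,\Sigma]$. So $\operatorname{Var}\alpha\le\Sigma\mu$. By Chebyshev's inequality, with probability at least $3/4$,
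\[
\alpha\ge\mu-2\sqrt{\Sigma\mu}\ge\mu/2-2\Sigma .
\]
By Markov's inequality, $\beta\le8\mu$ with probability at least $3/4$. When both events occur, \eqref{e:err} gives $\err\le\rho-\mu/32+\Sigma/4$.
\end{proof}

\noindent\textbf{Proof to Theorem \ref{t:upper}:}
\begin{proof}
Lemmas \ref{l:cascade}(ii) and \ref{l:phases} bound the dimension by $4226\,kL^2(16\Lambda+1)$.

Since $p_1\le2\eps\le1$, we have $1+p_1/32\le\min\{1+\eps,33/32\}$. By Lemma \ref{l:regret} and $\frac{33}{32}\cdot21+\frac14\le22$, the right side in Lemma \ref{l:refund} is at most
\[
(1+\eps)\OPT_k+22k\Sigma-\frac1{32}\sum_jW_j .
\]
By Lemma \ref{l:phases}, this is at most $(1+\eps)\OPT_k+\xi$.
\end{proof}

\noindent\textbf{Proof to Corollary \ref{c:cases}:}
\begin{proof}
(a) We may assume $A\ne0$. Apply Theorem \ref{t:upper} with accuracy $\eps/2$ and $\xi=\eps\|A\|_F^2/2$, and use $\OPT_k\le\|A\|_F^2$.

(b) Let $F=ndM^2$. Apply Theorem \ref{t:upper} with accuracy $\eps/2$ and $\xi=\eps/(2F)$. In addition, put the first $2k$ linearly independent rows into $\mathcal U$ as they arrive. If $A$ has rank $q\le2k$, the error is zero. Otherwise we use a standard argument \cite{CW}. The product of the nonzero eigenvalues of $A^\top A$ is, up to sign, a coefficient of its characteristic polynomial, so it is a positive integer. Hence $F^k\lambda_{k+1}(A^\top A)^{q-k}\ge1$. This gives $\OPT_k\ge\lambda_{k+1}(A^\top A)\ge1/F$, so $\xi\le\eps\,\OPT_k/2$.

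(c) Run (b) with $\eps=k/(2d)$. At the start, also add $k$ distinct coordinate vectors, chosen uniformly and independently of the other draws. Let $K$ be the projection onto their span. If $r$ is the residual of a row under (b), its new squared error is at most $\|r-Kr\|^2$. The mean of this over $K$ is $(1-k/d)\|r\|^2$. Finally, $(1-k/d)(1+\eps)\le1$.
\end{proof}

\noindent\textbf{Proof to Theorem \ref{t:lowerCD}:}
\begin{proof}
The notation of this proof is independent of the preceding ones. We use Hilbert's inequality \cite{HLP}: every finite section of the matrix $(1/(i+i'+1))_{i,i'\ge0}$ has spectral norm at most $\pi$.

\textit{The inputs.} Let
\[
m=\lfloor\eps^{-1/2}/4\rfloor,\qquad J=\lfloor\tfrac12\log_2(F/\xi)\rfloor,\qquad \eta_j=2^j\xi/k .
\]
Then $m\ge79$, so $\log m\ge4$. Let $T$ be the $m\times m$ lower triangular matrix with $T_{ts}=1/(t-s+1)$ for $s\le t$. Each column has squared norm at most $\pi^2/6<2$. Testing with the all-ones vector gives
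\[
\|T\|\ge\frac1m\sum_{t=1}^m\sum_{i=1}^t\frac1i\ge\frac{\log m!}m\ge\log m-1\ge\frac{\log m}2 .
\]
Let $M$ be block diagonal with $J$ consecutive \textit{stages}, where stage $j$ consists of $k$ copies of $\sqrt{\eta_j}\,T$. Let $I_j$ be the set of indices of stage $j$. Draw independent uniform signs $\chi_s$, and define
\[
a_t=\sum_{s\le t}M_{ts}\chi_se_s ,
\]
where $e_s$ are the coordinate vectors. Let $A^{(j)}$ consist of the rows of the first $j$ stages. For all signs,
\[
\TOP_k(A^{(j)})\ge\tfrac14k\eta_j\log^2m,\qquad
\|A^{(j)}\|_F^2\le4mk\eta_j\le\sqrt{F\xi/\eps}\le F .
\]
We may append zero rows so that these inputs have a common length. The method then behaves identically on $A^{(j)}$ and $A^{(J)}$ during the first $j$ stages. Define its \textit{gain} in stage $j$ by $G_j=\sum_{t\in I_j}\|P_ta_t\|^2$.

\textit{Accuracy forces a large gain.} The error equals the squared Frobenius norm minus the total gain. So $\err\le(1+\eps)\OPT_k+\xi$ on $A^{(j)}$ implies
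\begin{equation}
\label{e:gain}
\sum_{i\le j}G_i\ge\tfrac14k\eta_j\log^2m-2k\eta_j\ge\tfrac18k\eta_j\log^2m ,
\end{equation}
because $\eps\,\OPT_k\le4\eps mk\eta_j\le k\eta_j$ and $\xi\le k\eta_j/2$. Likewise, accuracy in expectation gives \eqref{e:gain} in expectation. Gains are nonnegative. Under either hypothesis, averaging over the signs therefore gives
\begin{equation}
\label{e:need}
\sum_{i\le j}\EE G_i\ge\tfrac1{16}k\eta_j\log^2m\qquad(1\le j\le J).
\end{equation}

\textit{Each direction gains little.} In the run on $A^{(J)}$, choose in each round $t_0$ an orthonormal basis of the range of $P_{t_0}-P_{t_0-1}$. Each basis vector $u$ contributes $\langle u,a_t\rangle^2$ to $\|P_ta_t\|^2$ for all $t\ge t_0$. Condition on the coins of the method and on $\chi_1,\dots,\chi_{t_0}$. This fixes $u$ and leaves the later signs uniform. The conditional mean of the contribution of $u$ to $G_j$ is
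\[
\sum_{t\in I_j,\,t\ge t_0}\Big(\sum_{s\le t_0}M_{ts}\chi_su_s\Big)^2+\sum_{t\in I_j,\,t\ge t_0}\ \sum_{s>t_0}M_{ts}^2u_s^2 .
\]
In the first sum, $M_{ts}\ne0$ only if $s$, $t_0$ and $t$ lie in one diagonal block. In that case $M_{ts}=\sqrt{\eta_j}/((t-t_0)+(t_0-s)+1)$. By Hilbert's inequality, the first sum is at most $\pi^2\eta_j\sum_{s\in I_j,\,s\le t_0}u_s^2$. By the bound on the columns, the second is at most $2\eta_j\sum_{s\in I_j,\,s>t_0}u_s^2$. Summing over all rounds and basis vectors,
\[
\EE G_j\le\pi^2\eta_j\ell_j,\qquad\text{where}\quad \ell_j=\EE\sum_u\sum_{s\in I_j}u_s^2\quad\text{and}\quad\sum_j\ell_j\le\ell .
\]
With \eqref{e:need}, this gives $\pi^2\sum_{i\le j}2^{i-j}\ell_i\ge\frac1{16}k\log^2m$ for every $j$. Summing over $j$ yields
\[
\ell\ge\frac{kJ\log^2m}{32\pi^2}=\Omega\Big(k\log^2\frac1\eps\cdot\log\frac F\xi\Big).
\]

\textit{Inputs of exact norm.} Let $\xi=\eps F$. We may assume $\ell\le kmJ$, since otherwise the bound already holds. Append to each $A^{(j)}$ a further $q=\lceil kmJ/\eps\rceil$ rows of equal norm along distinct unused coordinates, so that the squared Frobenius norm becomes $F$. Each has squared norm at most $F/q$. All projections played are dominated by the final one, so the gain on these rows is at most $\ell F/q\le\xi$. Also $\TOP_k$ does not decrease, and $\eps\,\OPT_k\le\xi$. The amount subtracted in \eqref{e:gain} is now at most $3\xi\le2k\eta_j$. So \eqref{e:gain} still holds, and the rest of the proof is unchanged.
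\end{proof}

\noindent\textbf{Proof to Theorem \ref{t:lowerDD}:}
\begin{proof}
Let $b=\lfloor\log_2\frac1{4\eps}\rfloor\ge1$, $m=2^b$ and $n=kmb$. Draw independent $c_1,\dots,c_{km}\in\{1,\dots,b\}$ with $\Pr[c_i\ge s]=2^{1-s}$ for $1\le s\le b$. Present $c_1$ copies of $e_1$, then $c_2$ copies of $e_2$, and so on. Then present distinct unused coordinate vectors until there are $n$ rows. Thus $\|A\|_F^2=n$ always.

Split the first $km$ coordinates into $k$ sets of size $m$. Each set contains an $i$ with $c_i=b$ with probability $1-(1-2/m)^m\ge3/4$. So $\EE\,\TOP_k\ge3kb/4$. Since $\eps n\le kb/4$, the guarantee implies
\begin{equation}
\label{e:dd}
\EE[n-\err]\ge kb/2 .
\end{equation}

Fix the coins of the method, and let $Y$ have rows $y_t^\top$. An isometry has $\|\Phi\|_F=\sqrt\ell$, so
\[
n-\err\le2\sqrt\ell\,\|A^\top Y\|_F-\|Y\|_F^2\le6\ell+\tfrac16\|A^\top Y\|_F^2-\|Y\|_F^2 .
\]
We claim that $\EE\|A^\top Y\|_F^2\le6\,\EE\|Y\|_F^2$. Both sides are finite because there are finitely many inputs. Fix $i\le km$ and condition on $c_1,\dots,c_{i-1}$. The response to the $s$-th copy of $e_i$, if that copy arrives, is then a fixed vector $v_s$. Row $i$ of $A^\top Y$ is $\sum_{s\le c_i}v_s^\top$. With $v_s'=2^{(1-s)/2}v_s$,
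\[
\EE\Big\|\sum_{s\le c_i}v_s\Big\|^2=\sum_{s,s'\le b}2^{-|s-s'|/2}\langle v'_s,v'_{s'}\rangle\le6\sum_{s\le b}\|v_s'\|^2=6\,\EE\sum_{s\le c_i}\|v_s\|^2 .
\]
The inequality holds because the symmetric matrix $(2^{-|s-s'|/2})$ has row sums at most $3+2\sqrt2<6$. Each of the remaining input vectors appears once, and its row of $A^\top Y$ is the single response to it. This proves the claim.

Hence $\EE[n-\err]\le6\ell$ for every choice of coins. Averaging over the coins and comparing with \eqref{e:dd} gives $\ell\ge kb/12$.
\end{proof}

\end{document}
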